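\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\osc}{\operatorname{osc}}

\title{A short derivation of the reputation structure of four social norms\\
under noisy and private assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperation by indirect reciprocity depends on opinions, and opinions diverge
when observers judge privately and make mistakes. Fujimoto and Ohtsuki found
that the proportion of observers who approve of an individual is distributed,
at equilibrium, approximately as an explicit mixture of Gaussians. Their
setting is a well-mixed population of $N$ discriminators who all observe every
interaction and share one of four norms: Stern Judging, Simple Standing,
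Shunning, or Scoring. We give a shorter derivation of this result. It rests on
one observation: for a fixed action, independent opinions about the recipient
produce independent opinions about the donor. The Gaussians can therefore be
replaced by binomial distributions, whose variances are determined by their
means, and no Gaussian integral or variance recurrence is needed. The argument
also makes the approximation rigorous. For an assessment error rate
$0<e_2<1/2$, the cumulative distribution function of the mixture is within
$2/(e_2\sqrt N)$ of the long-run average one in the finite population.
\end{abstract}

\section*{Introduction}
In indirect reciprocity, people help those of whom they think well, and their
conduct in turn decides what others think of them \cite{NS98,NS05}. If every
observer forms an opinion privately, a single mistake creates a disagreement,
and later interactions can spread it \cite{US13,H18}. The state of the
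population is then a whole matrix of opinions. A useful summary is the
distribution of ``goodness'', where the goodness of an individual is the
proportion of the population that approves of that individual.

Fujimoto and Ohtsuki \cite{FO22} calculated the equilibrium of this
distribution for four standard norms. They approximate the transition law by a
Gaussian kernel and assume that the equilibrium is a mixture of narrow
Gaussians. After two further approximations and the integration of a product
of Gaussians, they reach a closed equation for the mixture. Finally, they solve
equations for its means, variances, and masses, norm by norm. The method was
later extended to populations with mutants \cite{FO23} and to the leading eight
norms \cite{FO24}, and its results are used in the theory of opinion
synchronization \cite{MH24}. The extensions retain the Gaussian approximation,
and we know of no derivation simpler than the original one.

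Our starting point is that every Gaussian in their solution, with mean $\mu$,
has variance $\mu(1-\mu)/N$. This is the variance of the proportion of heads in
$N$ independent coin tosses. Once the Gaussians are replaced by binomial
distributions, the response to each action is given by an exact identity,
Eq.~(\ref{key}) below, and only the flow of mass between the peaks remains to
be checked. This recovers their solution for all four norms and their whole
range of error rates. A short estimate then shows that the solution
approximates the true equilibrium of the finite population, a point supported
in \cite{FO22} by formal approximations and simulations.

\section*{Model}
We use the model of \cite{FO22}. There are $N\ge2$ individuals. The image matrix
has entries $\beta_{ji}=1$ if $j$ regards $i$ as good and $\beta_{ji}=0$
otherwise. The goodness of $i$ is $p_i=N^{-1}\sum_{j=1}^N\beta_{ji}$, which lies
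in $\Omega=\{0,1/N,\dots,1\}$.

In each step a donor and a recipient are drawn uniformly and independently, so
they may coincide. The donor is a discriminator: it intends to cooperate (C) if
it regards the recipient as good, and to defect (D) otherwise. The action is
reversed with probability $e_1$, where $0\le e_1\le1/2$. A recipient of goodness
$p$ thus meets the two actions with probabilities
\begin{equation}
  h^\C(p)=e_1+(1-2e_1)p,\qquad h^\D(p)=1-h^\C(p)=h^\C(1-p).
\end{equation}

All $N$ individuals then reassess the donor by a common social norm. An observer
who regards the recipient as good approves of C and disapproves of D. An
observer who regards the recipient as bad approves of D only under Stern Judging
(SJ), of both actions under Simple Standing (SS), of neither under Shunning
(SH), and of C only under Scoring (SC). Each verdict is reversed independently
with probability $e_2$, where $0<e_2<1/2$. We write $\lambda=1-2e_2$.

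Suppose that the action $a\in\{\C,\D\}$ is fixed and that an observer regards the
recipient as good with probability $p$. Let $f^a(p)$ be the probability that this
observer comes to regard the donor as good. These affine functions, the
``C-map'' and ``D-map'' of \cite{FO22}, are listed in Table~\ref{maps}. We denote
their slopes by $\Delta^a$. Both maps send $[0,1]$ into the interval
$J=[e_2,1-e_2]$. Also, $h^a$ sends $J$ into $J$, because $h^a(p)$ lies between
$p$ and $1-p$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
 & SJ & SS & SH & SC\\ \hline
 $f^\C(p)$ & $e_2+\lambda p$ & $1-e_2$ & $e_2+\lambda p$ & $1-e_2$\\
 $f^\D(p)$ & $1-e_2-\lambda p$ & $1-e_2-\lambda p$ & $e_2$ & $e_2$
\end{tabular}
\caption{The two maps of each norm. A map that is not constant fixes $1/2$ and
multiplies $p-1/2$ by $\pm\lambda$.}
\label{maps}
\end{table}

\section*{An overview of the result}
Let $\phi_t=N^{-1}\sum_i\delta_{p_i}$ be the frequency distribution of goodness
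after $t$ steps, where $\delta_p$ is the unit mass at $p$. Let $\B_\mu$ be the
distribution on $\Omega$ of the proportion of successes in $N$ independent trials
with success probability $\mu$. Let $g(p;\mu,\sigma^2)$ be the Gaussian density
with mean $\mu$ and variance $\sigma^2$, and put $s^2=e_2(1-e_2)/N$. We compare
distributions on $\Omega$ by the total variation distance
$d(\rho,\rho')=\max_{S\subseteq\Omega}|\rho(S)-\rho'(S)|$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|c|c|c|c}
 norm & classes & mass $q_j$ & mean $\mu_j$ & variance $\sigma_j^2$\\ \hline
 SJ & $j=1$ & $1$ & $\dfrac12$ & $\dfrac1{4N}$\\
 SS & $j\ge1$ & $\dfrac1Z\prod_{k=1}^{j-1}h^\D(\mu_k)$
    & $\dfrac{1-(-\lambda)^j}{2}$ & $\dfrac{1-\lambda^{2j}}{4N}$\\
 SH & $j\ge1$ & $\dfrac1Z\prod_{k=1}^{j-1}h^\C(\mu_k)$
    & $\dfrac{1-\lambda^j}{2}$ & $\dfrac{1-\lambda^{2j}}{4N}$\\
 SC & $j=1,2$ & $\dfrac12$ & $\mu_1=1-e_2,\ \mu_2=e_2$ & $\dfrac{e_2(1-e_2)}{N}$
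\end{tabular}
\caption{The solution of Fujimoto and Ohtsuki \cite[Table~3]{FO22}. Empty
products equal $1$, and $Z$ normalizes the masses in its row. In every row,
$\mu_j\in J$ and $\sigma_j^2=\mu_j(1-\mu_j)/N$.}
\label{solution}
\end{table}

\medskip\noindent
{\bf Theorem.} {\it Let $N\ge2$, $0\le e_1\le1/2$, and $0<e_2<1/2$. Let the norm
be SJ, SS, SH, or SC, and take $(q_j,\mu_j,\sigma_j^2)$ from
Table~\ref{solution}.

\smallskip\noindent
{\rm (i)} These triples solve the closed equations for an infinite and for a
large finite population \cite[Eqs.~(15) and (19)]{FO22}:
\begin{align}
 \sum_jq_j\,\delta_{\mu_j}
   &=\sum_jq_j\sum_{a}h^a(\mu_j)\,\delta_{f^a(\mu_j)},\label{balance}\\
 \sum_jq_j\,g(p;\mu_j,\sigma_j^2)
   &=\sum_jq_j\sum_{a}h^a(\mu_j)\,
     g\bigl(p;f^a(\mu_j),s^2+(\Delta^a)^2\sigma_j^2\bigr).\label{closed}
\end{align}
{\rm (ii)} There is a distribution $\phi^*$ such that, from every initial image
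matrix, $\E[\phi_t]\to\phi^*$ and, almost surely,
$T^{-1}\sum_{t<T}\phi_t\to\phi^*$. It satisfies
\begin{align}
 &d\Bigl(\phi^*,\sum_jq_j\B_{\mu_j}\Bigr)\le\frac1{e_2\sqrt N},\label{tv}\\
 &\sup_{x\in\mathbb R}\Bigl|\phi^*(\{p\le x\})
   -\int_{-\infty}^x\sum_jq_j\,g(p;\mu_j,\sigma_j^2)\,\mathrm dp\Bigr|
   \le\frac2{e_2\sqrt N}.\label{gauss}
\end{align}}

Part (i) is the calculation carried out in \cite{FO22}, and part (ii) gives a
precise meaning to the approximation asserted there. For fixed error rates, the
bounds tend to zero uniformly over intervals, including those of length of order
$N^{-1/2}$. They therefore confirm the widths of the peaks as well as their
positions and masses.

\section*{Exact time change of reputation distribution}
We treat distributions on $\Omega$ as row vectors. Let $K^a(p,\cdot)$ be the
distribution of the donor's new goodness after action $a$ toward a recipient of
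goodness $p$. Whoever the donor is, the $N$ verdicts are independent: $Np$ of them
are good with probability $f^a(1)$, and the rest with probability $f^a(0)$. Each
of these probabilities is $e_2$ or $1-e_2$. Hence $K^a(p,\cdot)$ has positive
entries, mean $f^a(p)$, and variance $s^2$. Averaging over the action gives the
stochastic matrix
\begin{equation}
  K(p,\cdot)=h^\C(p)K^\C(p,\cdot)+h^\D(p)K^\D(p,\cdot).\label{K}
\end{equation}

A step removes the donor's old goodness, which has distribution $\phi_t$, and
inserts its new one, which has distribution $\phi_tK$. Thus
\begin{equation}
  \E[\phi_{t+1}\mid\text{history up to }t]=\phi_tM,\qquad
  M=\Bigl(1-\frac1N\Bigr)I+\frac1NK.\label{dynamics}
\end{equation}
We use two standard facts about finite Markov chains \cite{LP17}. First, a
positive stochastic matrix has a unique stationary distribution, which attracts
every initial distribution. So $\E[\phi_t]=\phi_0M^t$ converges to the unique
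distribution with $\phi^*K=\phi^*$. Second, time averages in an irreducible chain
converge almost surely to stationary expectations. The chain of image matrices is
irreducible, since any matrix can arise once every individual has been the donor.
The stationary expectation of $\phi_t$ is fixed by $M$, so it too equals
$\phi^*$. This proves the convergence statements in (ii).

\section*{A derivation of equilibrium state}
Suppose that the $N$ opinions about a recipient are independent, each good with
probability $\mu$, and prescribe the action $a$. Every observer uses only its own
opinion and its own error. The new opinions about the donor are therefore
independent, each good with probability $f^a(\mu)$. That is,
\begin{equation}
  \B_\mu K^a=\B_{f^a(\mu)}.\label{key}
\end{equation}
Taking the variance of each side, by the law of total variance on the left,
gives
\begin{equation}
  s^2+(\Delta^a)^2\,\frac{\mu(1-\mu)}N=\frac{f^a(\mu)(1-f^a(\mu))}N.
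\end{equation}
Consequently Eq.~(\ref{closed}) follows from Eq.~(\ref{balance}) on replacing
each $\delta_\mu$ by $g(p;\mu,\mu(1-\mu)/N)$. To prove (i), we only have to check
Eq.~(\ref{balance}).

\subsection*{Balance of masses for each social norm}
{\bf Under SJ}: Both maps fix $\mu_1=1/2$.

\smallskip\noindent
{\bf Under SC}: Cooperation leads to $\mu_1$ and defection to $\mu_2$. Each
action $a$ carries the mass $\frac12h^a(1-e_2)+\frac12h^a(e_2)=\frac12$.

\smallskip\noindent
{\bf Under SS and SH}: One action has the constant map $\mu_1$. The other action
$b$, which is D under SS and C under SH, sends $\mu_j$ to $\mu_{j+1}$. The masses
in Table~\ref{solution} obey $q_{j+1}=q_jh^b(\mu_j)$, and they can be normalized
because $h^b(\mu_j)\le1-e_2$. So every class $j\ge2$ receives exactly its mass
$q_j$, and class $1$ receives the remainder, which is $q_1$.

\smallskip
This proves (i).

\subsection*{Distance from the true equilibrium}
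Put $\nu=\sum_jq_j\B_{\mu_j}$. Replacing each $\delta_\mu$ in Eq.~(\ref{balance})
by $\B_\mu$ and using Eq.~(\ref{key}), we get
$\nu=\sum_jq_j\sum_ah^a(\mu_j)\B_{\mu_j}K^a$. Subtracting this from $\nu K$ gives,
for any $S\subseteq\Omega$,
\begin{equation}
 (\nu K)(S)-\nu(S)=\sum_jq_j\sum_{p\in\Omega}\B_{\mu_j}(p)\,
 \bigl\{h^\C(p)-h^\C(\mu_j)\bigr\}\bigl\{K^\C(p,S)-K^\D(p,S)\bigr\}.
\end{equation}
In absolute value, the first brace is at most $|p-\mu_j|$ and the second is at
most $1$. The mean of $|p-\mu_j|$ under $\B_{\mu_j}$ is at most
$\sigma_j\le1/(2\sqrt N)$. Hence $\nu$ is almost stationary:
\begin{equation}
  d(\nu K,\nu)\le\frac1{2\sqrt N}.\label{residual}
\end{equation}
We now deduce Eq.~(\ref{tv}).

\medskip\noindent
{\bf Under SS, SH, and SC}: Some action $r$ has the constant map $\mu_1$, so that
$K^r(p,\cdot)=\B_{\mu_1}$ for all $p$. The mean of $K(p,\cdot)$ lies in $J$ and
$h^r$ is affine, so $\sum_{p'}K(p,p')h^r(p')\ge e_2$. Thus
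$K^2(p,\cdot)\ge e_2\B_{\mu_1}$ entrywise, and we may write
\begin{equation}
  K^2(p,\cdot)=e_2\B_{\mu_1}+(1-e_2)L(p,\cdot)\label{doeblin}
\end{equation}
with a stochastic matrix $L$. Stochastic matrices do not increase $d$, so $K^2$
contracts it by the factor $1-e_2$. By Eq.~(\ref{residual}),
\begin{equation}
 d(\phi^*,\nu)\le d(\phi^*K^2,\nu K^2)+d(\nu K^2,\nu K)+d(\nu K,\nu)
 \le(1-e_2)\,d(\phi^*,\nu)+\frac1{\sqrt N},
\end{equation}
which gives Eq.~(\ref{tv}).

\medskip\noindent
{\bf Under SJ}: Let $R$ be the permutation matrix of $p\mapsto1-p$. Reversing the
action has the same effect as reversing all the old opinions, or all the new
ones, so $K^\D=RK^\C=K^\C R$. By the first equality and $h^\D(p)=h^\C(1-p)$,
Eq.~(\ref{K}) is symmetric in $p$ and $1-p$, that is, $RK=K$. Hence
$K^\D K=K^\C RK=K^\C K$, and averaging over the first action gives
\begin{equation}
  K^2=K^\C K.\label{sj}
\end{equation}
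Since $\nu=\B_{1/2}$ is fixed by $K^\C$ by Eq.~(\ref{key}), we have
$(\nu K)K=\nu K$. Thus $\phi^*=\nu K$, and Eq.~(\ref{residual}) implies
Eq.~(\ref{tv}).

\medskip
It remains to pass from binomials to Gaussians. Consider the mean of $N$
independent copies of a variable $X$ with variance $v>0$. The Berry--Esseen
inequality states that its distribution function differs from the Gaussian one
with the same mean and variance by at most
$c\,\E|X-\E X|^3/(v^{3/2}\sqrt N)$, with an absolute constant $c<1$ \cite{S07}.
For a trial with success probability in $J$, we have $\E|X-\E X|^3\le v$ and
$v\ge e_2^2$, so the error is at most $1/(e_2\sqrt N)$. Averaging with the weights
$q_j$ and adding Eq.~(\ref{tv}) gives Eq.~(\ref{gauss}). This completes the proof
of the theorem. \hfill$\square$

\section*{Discussion and conclusion}
We have derived the equilibrium distribution of goodness from the preservation
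of independence, Eq.~(\ref{key}), and the balance of masses,
Eq.~(\ref{balance}). The binomial mixture can fail to be exactly stationary for
only one reason: the probability of cooperation depends on the recipient's actual
goodness, and not just on the mean of its class. Eq.~(\ref{residual}) bounds this
effect.

The closest work is that of Fujimoto and Ohtsuki \cite{FO22}. The transition law,
the two maps, the description of mass flowing between classes, and the formulas
in Table~\ref{solution} are all theirs. What we change is the shape assigned to a
class. A Gaussian has two parameters, and following the second one requires their
Gaussian integral and a variance equation for each norm. A binomial with $N$
trials has one parameter, and Eq.~(\ref{key}) removes both calculations. We also
bypass their intermediate integral equation by working with the exact equation
that it approximates. No form of the equilibrium is assumed, and the normal
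approximation enters only in the last step, to restate the answer in their terms.

The probabilistic tools are classical. Eq.~(\ref{key}) is a form of binomial
thinning, and the contraction obtained from Eq.~(\ref{doeblin}) is Doeblin's
argument. Using a contraction to turn a small residual into a small error is
standard in the perturbation theory of Markov chains \cite{M05}. The ergodicity
of the image matrix is also noted by Murase and Hilbe \cite{MH24}.

Uchida and Sasaki \cite{US13} found that under SJ the opinions end up good with
probability $1/2$. Our identity $\phi^*=\B_{1/2}K$ gives the exact distribution
for finite $N$. If the opinions about the recipient are independent fair coins,
then so are the verdicts of the $N-1$ observers other than the donor.
Independently of them, the donor approves of itself when it makes neither error
or both, which has probability $1/2+\varepsilon$ with
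$\varepsilon=(1-2e_1)\lambda/2$. It follows that
$d(\phi^*,\B_{1/2})=\varepsilon\,2^{-(N-1)}\max_k\binom{N-1}{k}$. For $e_1<1/2$
this has order $N^{-1/2}$, so the power of $N$ in Eq.~(\ref{tv}) cannot be
improved in general.

Our bounds are informative when $N$ is large compared with $e_2^{-2}$, and we have
not optimized their dependence on $e_2$. The proof also relies on two features of
the model: everyone observes every interaction, and verdicts ignore the donor's
previous reputation. Under partial observation \cite{H18,O18} or third-order
norms \cite{FO24}, the new opinions depend on two columns of the image matrix,
and our argument does not cover these cases.

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Information}
This section is not used in the proof of the theorem. The theorem concerns the
expected distribution and the time average, the latter being the quantity
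simulated in \cite{FO22}. Here we add that a single snapshot of a large
population is close to its expectation. Under the assumptions of the theorem, for
any fixed initial image matrix, any $t$, and any $S\subseteq\Omega$,
\begin{equation}
  \mathrm{Var}[\phi_t(S)]\le\frac{2+\ln N}{e_2N}.\label{snapshot}
\end{equation}

Let $u_n=M^n1_S$, where $1_S$ is the indicator column vector of $S$, and write
$\osc(u)=\max u-\min u$. By Eq.~(\ref{dynamics}), the sequence $\phi_ku_{t-k}$,
$0\le k\le t$, is a martingale from $\E[\phi_t(S)]$ to $\phi_t(S)$. One step
changes the goodness of only one individual, so the increment from $k$ to $k+1$
has conditional variance at most $\osc(u_{t-k-1})^2/N^2$. Since $\osc(u_n)\le1$,
\begin{equation}
 \mathrm{Var}[\phi_t(S)]\le\frac1{N^2}\sum_{n\ge0}\osc(M^n1_S)
 \le\frac1N\sum_{m\ge0}\osc(K^m1_S).\label{oscsum}
\end{equation}
The last inequality holds because the coefficient of $K^m$ in the binomial
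expansion of $M^n$ is $\binom nmN^{-m}(1-1/N)^{n-m}$, whose sum over $n\ge m$
is $N$.

\medskip\noindent
{\bf Under SS, SH, and SC}: Eq.~(\ref{doeblin}) gives
$\osc(K^m1_S)\le(1-e_2)^{\lfloor m/2\rfloor}$. The last sum in
Eq.~(\ref{oscsum}) is therefore at most $2/e_2$.

\medskip\noindent
{\bf Under SJ}: Eq.~(\ref{sj}) gives $K^{m+1}=(K^\C)^mK$. One application of
$K^\C$ independently keeps each opinion with probability $\lambda$ and otherwise
replaces it by a fair coin. Use the same replacements for two initial lists of
opinions. After $m$ applications the lists differ with probability at most
$N\lambda^m$, so $\osc(K^{m+1}1_S)\le\min\{1,N\lambda^m\}$. We have
$N\lambda^m\le1$ for $m\ge m_0=\lceil(\ln N)/(2e_2)\rceil$. The last sum in
Eq.~(\ref{oscsum}) is therefore at most $1+m_0+1/(2e_2)\le(2+\ln N)/e_2$.

\medskip
In both cases Eq.~(\ref{snapshot}) follows.

\end{document}
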